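\documentclass[letterpaper, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\tr}{{\rm T}}
\newcommand{\dets}{\mathrel{\triangleright}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for the Parameter Estimation-Based Observer of Linear Systems with Polynomial Overparametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short self-contained proof is given for the theorem of Glushchenko and Lastochkin on an adaptive observer of the physical state of an observable overparametrized linear system. The state and parameter errors converge exponentially if the input and state are bounded, the regressor is finitely exciting, the amplitude modulator is separated from zero, and two heterogeneity hypotheses hold. The proof (\emph{i}) follows one invariant through all blocks of the observer, (\emph{ii}) uses neither a parametrization lemma nor the Jacobian identifiability condition. A misprint in the original regressor is corrected, and it is shown that the bound on the modulator, which was used tacitly, cannot be omitted.
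\end{abstract}

\section{Introduction}
An adaptive observer estimates the state of a plant with unknown parameters from its input $u(t)$ and output $y(t)$. The classical designs \cite{CL,Kr} work with the state $\xi(t)$ of the observer canonical form. In particular, the filters of Kreisselmeier \cite{Kr} make $\xi(t)$ linear in the unknown coefficients. Parameter estimation-based observers \cite{GPEBO,Bob} add the initial state to these unknowns, while dynamic regressor extension and mixing (DREM) \cite{DREM} gives the resulting regression a scalar regressor.

To recover the physical state $x=T_I\xi$, the unknown matrix $T_I$ is needed as well, and its calculation from current estimates may involve division by zero. Glushchenko and Lastochkin \cite{GL} avoid this with the heterogeneous mappings of \cite{GLmon,GLexp}, which convert one regression into another without division. Their main theorem is that the resulting observer converges exponentially under finite excitation. Its proof is spread over the following parts:
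\begin{enumerate}
\item[\textbf{S1.}] a parametrization lemma, for whose proof the reader is sent to \cite{Bob,GLexp};
\item[\textbf{S2.}] an inverse mapping obtained from a Jacobian condition, and two conversions of the regression, each with its own chain of determinant estimates;
\item[\textbf{S3.}] an expansion of the state error into three terms, one of which is a product of parameter errors.
\end{enumerate}

The related analyses in \cite{GLexp,GLext} are divided similarly, into two lemmas and a theorem. A brief argument is given in the recent paper \cite{Yi}, but for a different observer, which inverts the extended regressor of a plant with known matrices.

The aim of this note is to prove the theorem of \cite{GL} directly from the observer equations. The proposed proof has the following features:
\begin{enumerate}
\item[\textbf{F1.}] One relation between signals is created by finite excitation, is preserved by every static block, and makes a gradient law converge. It takes the place of S1 and S2.
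\item[\textbf{F2.}] The Jacobian condition, the degrees of heterogeneity and the monomial structure of the mappings are not used. The instants at which a scalar regressor vanishes need no treatment.
\item[\textbf{F3.}] The state error is handled by a one-line identity, and no result of the cited papers is invoked.
\end{enumerate}

The gain is one of economy, and no new convergence mechanism is claimed. The filters and the Gram matrix come from \cite{Kr,GPEBO,Bob}, multiplication by the adjugate and the decoupled error equation from \cite{DREM}, and the conversion of regressions from \cite{GLmon,GLexp,GL}.

Two definitions are needed. The first one keeps only a part of the requirements of \cite[Definition 1]{GL}, so it admits every mapping used in the hypotheses of that paper (see Appendix B).

\textbf{Definition 1.} \emph{A matrix-valued mapping $\mathcal F(v)$ is called heterogeneous with a square multiplier $\Pi(\omega)$ if a known mapping $\mathcal T_{\mathcal F}$ satisfies, for all $v$ and all real $\omega\ne0$,}
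\begin{equation}\label{het}
\begin{gathered}
\mathcal T_{\mathcal F}(\omega,\omega v)=\Pi(\omega)\mathcal F(v),\\
\text{and}\quad\inf_{|\omega|\ge a}|\det\Pi(\omega)|>0\quad\text{for every }a>0.
\end{gathered}
\end{equation}

For example, a polynomial mapping of degree at most $d$ is heterogeneous with $\Pi=\omega^dI$ and the polynomial $\mathcal T_{\mathcal F}(\omega,Y)=\omega^d\mathcal F(Y/\omega)$.

\textbf{Definition 2.} \emph{A regressor $\varphi(t)$, $t\ge t_0$, is called finitely exciting ($\varphi\in{\rm FE}$) if, for some $t_e>t_r^+\ge t_0$ and $\alpha>0$,}
\begin{equation}\label{FE}
\int_{t_r^+}^{t_e}\varphi(\tau)\varphi^\tr(\tau)\,d\tau\ge\alpha I.
\end{equation}

\section{Problem Statement}
The plant is described by
\begin{equation}\label{plant}
\dot x=A(\theta)x+B(\theta)u,\quad y=C^\tr x,\quad x(t_0)=x_0,
\end{equation}
where $x\in\mathbb R^n$, and only the scalars $u$ and $y$ are measured. The mappings $A$ and $B$ are known, whereas $\theta\in\mathbb R^{n_\theta}$, $C$ and $x_0$ are not. The pair $(C^\tr,A(\theta))$ is observable.

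\textbf{Assumption 1.} \emph{The signals $u(t)$ and $x(t)$ are defined and bounded on $[t_0,\infty)$.}

For every estimated quantity, $\tilde X=\hat X-X$ denotes the error. It is required to show that the observer of \cite{GL} achieves
\begin{equation}\label{goal}
\lim_{t\to\infty}\|\tilde x(t)\|=0\ (\exp),
\end{equation}
that is, $\|\tilde x(t)\|\le ce^{-\lambda(t-t_0)}$ for all $t\ge t_0$. As in \cite{GL}, the constants $c,\lambda>0$ may depend on the trajectory.

\section{Main Result}
The canonical coordinates are recalled first. By observability, there is a unique vector $\mathcal O_n$ with $C^\tr A^j\mathcal O_n=0$ for $0\le j<n-1$ and $C^\tr A^{n-1}\mathcal O_n=1$. Let
\begin{equation*}
T_I=\begin{bmatrix}A^{n-1}\mathcal O_n&\cdots&A\mathcal O_n&\mathcal O_n\end{bmatrix},
\end{equation*}
let $C_0=\col\{1,0,\dots,0\}$, and let $A_0$ have ones on the superdiagonal and zeros elsewhere. The observability matrix times $T_I$ is unit triangular, so $T=T_I^{-1}$ exists. Column by column, $C^\tr T_I=C_0^\tr$ and $AT_I=T_IA_0+A^n\mathcal O_nC_0^\tr$. Hence $\xi=Tx$ obeys
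\begin{equation}\label{can}
\dot\xi=A_0\xi+\psi_ay+\psi_bu,\quad y=C_0^\tr\xi,\quad\xi(t_0)=\xi_0,
\end{equation}
with $\psi_a=TA^n\mathcal O_n$, $\psi_b=TB$ and $\xi_0=Tx_0$.

The unknown constants are collected in $\eta=\col\{\psi_a,\psi_b,\xi_0\}$, and a known matrix $\mathcal L_{ab}$ selects $\psi_{ab}=\mathcal L_{ab}\eta\in\mathbb R^{n_\theta}$. Two hypotheses of the same form lead from $\psi_{ab}$ to $\theta$ and from $\theta$ to $T_I$.

\textbf{Hypothesis 1.} \emph{Some mappings $\mathcal G$ (square) and $\mathcal S$, heterogeneous with a common multiplier $\Pi_\theta$, satisfy}
\begin{equation}\label{H1}
\mathcal S(\psi_{ab})=\mathcal G(\psi_{ab})\theta,\quad\det\mathcal G(\psi_{ab})\ne0.
\end{equation}

\textbf{Hypothesis 2.} \emph{Some mappings $\mathcal P$ (square) and $\mathcal Q$, heterogeneous with a common multiplier $\Pi_{T_I}$, satisfy}
\begin{equation}\label{H2}
\mathcal Q(\theta)=\mathcal P(\theta)T_I,\quad\det\mathcal P(\theta)\ne0.
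\end{equation}

The observer consists of filters, static blocks and adaptive laws. With $K$ such that $A_K=A_0-KC_0^\tr$ is Hurwitz, the filters are
\begin{equation}\label{filt}
\begin{aligned}
\dot z&=A_Kz+Ky,&z(t_0)&=0,\\
\dot\Omega&=A_K\Omega+I_ny,&\Omega(t_0)&=0,\\
\dot P&=A_KP+I_nu,&P(t_0)&=0,\\
\dot\Phi&=A_K\Phi,&\Phi(t_0)&=I_n.
\end{aligned}
\end{equation}
They define $H^\tr=[\Omega\ \ P\ \ \Phi]$, $\varphi=HC_0$, $q=y-C_0^\tr z$ and, for $\sigma>0$,
\begin{equation}\label{gram}
\begin{bmatrix}\overline\varphi(t)&\overline q(t)\end{bmatrix}=\int_{t_0}^te^{-\sigma(\tau-t_0)}\varphi\begin{bmatrix}\varphi^\tr&q\end{bmatrix}d\tau.
\end{equation}

Let $\mix(N,R)=(\det N,\ \adj\{N\}R)$, and let $k(t)>0$ be the amplitude modulator. The static blocks are
\begin{equation}\label{blocks}
\begin{aligned}
(\Delta,\mathcal Y)&=k\cdot\mix(\overline\varphi,\overline q),\\
(\mathcal M_\theta,\mathcal Y_\theta)&=\mix\big((\mathcal T_{\mathcal G},\mathcal T_{\mathcal S})(\Delta,\mathcal L_{ab}\mathcal Y)\big),\\
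(\mathcal M_{T_I},\mathcal Y_{T_I})&=\mix\big((\mathcal T_{\mathcal P},\mathcal T_{\mathcal Q})(\mathcal M_\theta,\mathcal Y_\theta)\big).
\end{aligned}
\end{equation}
Finally, with gains $\gamma_\eta,\gamma_{T_I}>0$, the estimates are
\begin{equation}\label{obs}
\begin{aligned}
\hat x&=\hat T_I(z+H^\tr\hat\eta),\\
\dot{\hat\eta}&=-\gamma_\eta\Delta(\Delta\hat\eta-\mathcal Y),\\
\dot{\hat T}_I&=-\gamma_{T_I}\mathcal M_{T_I}(\mathcal M_{T_I}\hat T_I-\mathcal Y_{T_I}).
\end{aligned}
\end{equation}
These laws are linear, so their solutions exist on $[t_0,\infty)$ whenever the coefficients are locally integrable, e.g., for continuous $k$ and $\mathcal T_{(\cdot)}$.

\textbf{Theorem.} \emph{Suppose that Assumption 1 and Hypotheses 1, 2 hold, $\varphi\in{\rm FE}$, and $\inf_{t\ge t_e}k(t)>0$. Then, for any initial estimates, every solution of \eqref{obs} on $[t_0,\infty)$ satisfies \eqref{goal} and}
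\begin{equation*}
\lim_{t\to\infty}\|\tilde\eta(t)\|=0\ (\exp),\quad\lim_{t\to\infty}\|\tilde T_I(t)\|=0\ (\exp).
\end{equation*}

\emph{The proof is given in Appendix A.}

The idea is that, after $t_e$, each pair of signals in \eqref{gram} and \eqref{blocks} is a linear equation with a constant solution and a determinant separated from zero. Mixing keeps the solution, and each hypothesis replaces it by the next unknown. The same argument therefore covers any finite number of conversions.

\textbf{Remark 1.} \emph{This is the theorem of \cite{GL} without the condition $\det^2\{\nabla_\theta\psi_{ab}\}>0$ and with a wider class of mappings. Two misprints are corrected: \cite{GL} has $T^{-1}x_0$ for $\xi_0$, and $-\Phi C_0$ for the last block $\Phi^\tr C_0$ of $\varphi$. The bounds on $k$ and $u$ are not printed in \cite{GL}, but its proof relies on them, and its authors state them in \cite{GLext} and in the abstract of \cite{GLexp}, respectively. These points are examined in Appendix B.}

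\section{Numerical Example}
The invariant is traced by hand for the plant simulated in \cite{GL}, where $C=\col\{0,0,1\}$, $B=\theta_3C$ and
\begin{equation*}
A=\begin{bmatrix}0&\theta_1+\theta_2&0\\-\theta_2&0&\theta_2\\0&-\theta_3&0\end{bmatrix},\quad\theta=\begin{bmatrix}1\\1\\-1\end{bmatrix}.
\end{equation*}
The selected parameters are $\psi_{ab}=\col\{\psi_{a2},\psi_{b1},\psi_{b3}\}=\col\{-1,-1,-2\}$. With $s=Y_1Y_2+\omega Y_3$, the mappings of \cite{GL} read
\begin{gather*}
\mathcal T_{\mathcal G}(\omega,Y)=\diag\{Y_2^3s,\ Y_2^2,\ \omega Y_1\},\\
\mathcal T_{\mathcal S}(\omega,Y)=\col\{Y_2s^2-Y_2^4Y_3,\ -s,\ Y_1Y_2\},\\
\mathcal T_{\mathcal P}(\omega,Y)=\diag\{Y_2Y_3,\ Y_3,\ \omega\},\\
\mathcal T_{\mathcal Q}(\omega,Y)=\begin{bmatrix}-Y_2(Y_1+Y_2)&0&\omega^2\\0&-\omega&0\\\omega&0&0\end{bmatrix}.
\end{gather*}

Substitution of $(\Delta,\Delta\psi_{ab})$ gives $\mathcal T_{\mathcal G}=\diag\{\Delta^5,\Delta^2,-\Delta^2\}$ and $\mathcal T_{\mathcal S}=\col\{\Delta^5,\Delta^2,\Delta^2\}$, so $\mathcal M_\theta=-\Delta^9$ and $\mathcal Y_\theta=-\Delta^9\theta$. The last block then returns
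\begin{equation*}
\mathcal M_{T_I}=\Delta^{36},\quad\mathcal Y_{T_I}=\Delta^{36}\begin{bmatrix}2&0&-1\\0&1&0\\1&0&0\end{bmatrix}=\Delta^{36}T_I.
\end{equation*}
Thus the instantaneous decay rates of $\tilde\eta$ and $\tilde T_I$ are $\gamma_\eta\Delta^2$ and $\gamma_{T_I}\Delta^{72}$. The second one is very sensitive to the excitation level, which agrees with the advice in \cite{GL} to normalize the gains in practice.

\section{Conclusion}
Exponential convergence of the observer of \cite{GL} was derived from a single invariant, under bounded input and state, finite excitation, a modulator separated from zero and the two heterogeneity hypotheses. Apart from basic facts on linear differential equations, only the product rule for determinants and the adjugate identity were needed. The argument uses exact regression equations, so disturbances and measurement noise remain outside its scope.

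\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of Theorem}
For signals $N$ (a square matrix or a scalar) and $R$, and a constant $X$, write $(N,R)\dets X$ if
\begin{equation*}
R(t)=N(t)X\ \text{ for }t\ge t_e,\qquad\inf_{t\ge t_e}|\det N(t)|>0.
\end{equation*}

\emph{1) The filters create the relation.} By \eqref{can} and \eqref{filt}, both $\xi$ and $z+H^\tr\eta$ solve
\begin{equation*}
\dot\zeta=A_K\zeta+(K+\psi_a)y+\psi_bu,\quad\zeta(t_0)=\xi_0,
\end{equation*}
so they coincide. Multiplication by $C_0^\tr$ gives $q=\varphi^\tr\eta$, whence $\overline q=\overline\varphi\eta$. By \eqref{FE}, $\overline\varphi(t)\ge\alpha e^{-\sigma(t_e-t_0)}I$ for $t\ge t_e$. Thus $(\overline\varphi,\overline q)\dets\eta$.

\emph{2) The static blocks preserve it.} Multiplication of a pair by $k$ preserves the relation, and so does $\mix$, because $\adj\{N\}NX=(\det N)X$. If $(\omega,Y)\dets\psi_{ab}$ with a scalar $\omega$, then \eqref{het} and \eqref{H1} give, with $\mathcal G=\mathcal G(\psi_{ab})$,
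\begin{equation*}
(\mathcal T_{\mathcal G},\mathcal T_{\mathcal S})(\omega,Y)=\big(\Pi_\theta(\omega)\mathcal G,\ \Pi_\theta(\omega)\mathcal G\theta\big)\dets\theta.
\end{equation*}
The same line with \eqref{H2} leads from $\theta$ to $T_I$. Reading \eqref{blocks} from top to bottom, with $\mathcal L_{ab}\eta=\psi_{ab}$, one obtains
\begin{equation}\label{chain}
\begin{gathered}
(\Delta,\mathcal Y)\dets\eta,\quad(\mathcal M_\theta,\mathcal Y_\theta)\dets\theta,\\
(\mathcal M_{T_I},\mathcal Y_{T_I})\dets T_I.
\end{gathered}
\end{equation}

\emph{3) It implies convergence.} By \eqref{chain}, for $t\ge t_e$ each law in \eqref{obs} is $\dot{\tilde X}=-\gamma\omega^2\tilde X$ with a scalar $|\omega(t)|\ge m>0$. Hence $\|\tilde X(t)\|\le e^{-\gamma m^2(t-t_e)}\|\tilde X(t_e)\|$ for $X=\eta$ and $X=T_I$. Since $z+H^\tr\hat\eta=\xi+H^\tr\tilde\eta$,
\begin{equation*}
\tilde x=\hat T_IH^\tr\tilde\eta+\tilde T_I\xi.
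\end{equation*}
Here $\hat T_I$ converges, $\xi=Tx$ is bounded, and so is $H$, which is the state of Hurwitz filters with bounded inputs. Therefore $\tilde x$ decays exponentially too. All errors are continuous on $[t_0,t_e]$, so this interval affects only the constant factors. \hfill$\blacksquare$

\subsection{Relation to the Original Statement}
The proof above does not depend on this subsection, which compares the Theorem with the literal text of \cite{GL}.

\emph{1) Mappings.} The mappings of \cite{GL} have the special form $\mathcal T_{\mathcal F}(\omega,Y)=\mathcal T(\overline\Xi(\omega)Y)$. The proof there uses $|\det\Pi(\omega)|\ge|\omega|^\ell$, $\ell\ge1$, which implies the bound in \eqref{het}. The inequality is printed without moduli, and this version suffices as well. Indeed, $\Xi(\omega)=\omega\overline\Xi(\omega)$ is defined in \cite{GL} as a power of $\omega$ times a constant matrix, so $\Xi(-\omega)=\epsilon\,\Xi(\omega)$ with $\epsilon=\pm1$. It follows that
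\begin{equation*}
\Pi_{T_I}(-\omega)\mathcal P(\epsilon\theta)=\Pi_{T_I}(\omega)\mathcal P(\theta).
\end{equation*}
For $\omega>0$ the right side is nonsingular, so $|\det\Pi_{T_I}(-\omega)|$ is a fixed positive multiple of $\det\Pi_{T_I}(\omega)$. The same holds for $\Pi_\theta$.

\emph{2) Regressor.} With the printed block $-\Phi C_0$ and $n=1$, the estimate $\hat\eta$ would tend to $\col\{\psi_a,\psi_b,-\xi_0\}$, so a correction is necessary. It does not strengthen the excitation requirement. As $(C_0^\tr,A_K)$ is observable, every row vector equals $C_0^\tr p(A_K)$ for a polynomial $p$, and $p(A_K)$ commutes with $\Phi$. Hence the printed regressor is $W\varphi$ with a constant square $W$, and $W\varphi\in{\rm FE}$ implies $\varphi\in{\rm FE}$.

\emph{3) Modulator.} Under Assumption 1, $\overline\varphi$ is bounded. So the inequality $\Delta\ge\Delta_{\min}>0$ for $t\ge t_e$, asserted in the lemma of \cite{GL}, forces $\inf_{t\ge t_e}k>0$. Positivity of $k$ alone is not enough. For $k=e^{-t}$ one has $\Delta\in L_2$, and $\tilde\eta(t)=\exp(-\gamma_\eta\int_{t_0}^t\Delta^2d\tau)\tilde\eta(t_0)$ does not tend to zero unless $\tilde\eta(t_0)=0$.

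\emph{4) Input.} Boundedness of $u$ was used only to bound $P$. If just $x$ is assumed bounded, the Theorem still holds for $B\ne0$. Indeed, for $b^\tr B=1$ the matrix $V=P-(b^\tr x)I_n$ obeys
\begin{equation*}
\dot V=A_KV+(b^\tr x)A_K-(b^\tr Ax)I_n,
\end{equation*}
so $V$ and $P$ are bounded. For $B=0$ the claim can fail. Take $\dot x=\theta x$, $\theta=-2$, $y=x$, $t_0=0$ and $x_0=K=k=1$, with $\psi_{ab}=\theta$, $\mathcal G=\mathcal P=\mathcal Q=\theta$ and $\mathcal S=\theta^2$. Let $u=\dot P+P$, where $P\in L_2$ is smooth, vanishes near zero, and $P(j)=e^{j^2}$ for $j=1,2,\dots$ Then $\varphi\in{\rm FE}$ and $\Delta$ is bounded. For $\hat T_I\equiv T_I=1$ and $\tilde\eta(0)=\col\{0,1,0\}$, the error $\tilde x=P\exp(-\gamma_\eta\int_0^t\Delta^2d\tau)$ is unbounded.

\end{document}
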